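# Online Non-Additive Path Learning without Exponential Regret in the Pattern Length

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit online path learning with count-based gains in the semi-bandit setting. Known regret bounds grow with the size of a context-dependent automaton, which is exponential in the pattern length $n$ even for an ensemble of two experts. We remove this exponential dependence for every expert automaton that is covered by a bounded number of paths. For an ensemble of $r$ experts, the regret is $T^{1-1/(2r-1)}$ times a polynomial in the sequence lengths, in place of $\sqrt{r^nT}$. For two experts, we prove that the resulting exponent $2/3$ is optimal. A second algorithm keeps the rate $\sqrt T$ and lowers the factor $(\sqrt r)^n$ to $((1+\sqrt r)/2)^n$, which is nearly optimal for large $r$. In the full bandit setting, exponentially many rounds remain necessary. Our main bound extends to gappy gains.

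## 1. Introduction

Many structured prediction tasks ask a learner to choose a path in a directed graph whose edges output words, phonemes or characters. The quality of a path is often measured by the patterns, such as $n$-grams, that its output shares with a target sequence. Such a gain is not a sum over edges.

The standard example is *ensemble structured prediction*. Each of $r$ experts proposes a symbol at each of $\ell$ positions, and the learner chooses one expert per position. With semi-bandit feedback, it then sees the target and the symbols it selected.

Cortes, Kuznetsov, Mohri, Rahmanian and Warmuth (2019) gave the first efficient bandit algorithms for these gains. They convert the expert automaton $\mathcal A$ into an automaton $\mathcal A'$ with additive gains and run an additive algorithm on $\mathcal A'$. Their full information bound is logarithmic in the size $M$ of $\mathcal A'$, but their bandit bounds grow with $\sqrt M$. For an ensemble, $M\ge r^n$.

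Better additive algorithms do not change this. The optimal semi-bandit algorithm of Audibert et al. (2014) and the near-optimal full bandit algorithm of Maiti et al. (2025) both pay $\sqrt M$. For non-linear rewards with full bandit feedback, Chen et al. (2021) proved that the regret is exponential in the degree of the reward. Kveton et al. (2015) obtained polynomial bounds for conjunctive rewards, but for independent stochastic edges.

We improve the semi-bandit theorem of Cortes et al. by using the observed symbols themselves, which carry information about segments that were only partly played. The table gives the bounds for ensembles. Here $K=\ell-n+1$, $B$ bounds the gain of one segment, and $L$ is at most the target length.

| Algorithm | Order of the regret |
|---|---|
| Cortes et al. (2019) | $BK\sqrt{\ell\, r^nT\ln r}$ |
| Audibert et al. (2014), run on $\mathcal A'$ | $BK\sqrt{r^nT}$ |
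| Theorem 2 | $LK\,(\ell\ln r)^{1/(2r-1)}\,T^{1-1/(2r-1)}$ |
| Theorem 3 | $LK\,\big((1+\sqrt r)/2\big)^n\sqrt T$ |

The first two bounds are vacuous until $T$ is of order $r^n$. For fixed $r$ and sequences of length polynomial in $n$, the third is informative after polynomially many rounds, and the fourth is exponentially smaller than the first two at every horizon.

Our main tool is an estimator that evaluates all paths from the symbols of one random path. For ensembles, we observe that this is an instance of *lossy population recovery* (Dvir et al., 2012; Moitra and Saks, 2013), and we use the estimator of Polyanskiy et al. (2017). In a general automaton, edges cannot be observed independently, so that estimator does not apply. We construct a random path in which each edge is secured by a bounded number of independent guesses, and we extrapolate over these guesses.

Section 2 fixes notation, and Section 3 introduces the estimators. Sections 4 and 5 give the algorithms and the lower bounds. Section 6 treats gappy gains. All proofs are in Appendix A.

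## 2. Basic Notation and Setup

Let $\mathcal A$ be an acyclic automaton with one initial state, transition set $E$ and $N$ accepting paths. Every state and transition is assumed to lie on an accepting path. We say that $\mathcal A$ is *covered by $r$ paths* if there are $r$ accepting paths such that every transition lies on one of them and every final state ends one of them. We always take $r\ge2$.

The *ensemble automaton* has states $0,\dots,\ell$ and $r$ parallel transitions from $i-1$ to $i$ for each $i$. It is covered by $r$ paths.

At round $t\in[T]$, the adversary chooses a symbol $\mathrm{out}_t(e)$ for every $e\in E$ and a target $y_t$. These may depend on earlier rounds. The learner simultaneously draws a path $\pi_t$. In the *semi-bandit* setting, it observes $y_t$ and the symbols on $\pi_t$. In the *full bandit* setting, it observes only its gain.

Fix a set of patterns, all of length $n$ until Section 6. Let $c_t(\theta)$ be the number of occurrences of pattern $\theta$ in $y_t$. A *segment* is a sequence $\sigma=(e_1,\dots,e_n)$ of consecutive transitions. Its *mismatches* with $\theta$ form the set
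$$Z_t(\sigma,\theta)=\{e_i:\mathrm{out}_t(e_i)\ne\theta_i\}.$$
The count-based gain of a path $\pi$ is a sum over its segments:
$$U_t(\pi)=\sum_{\sigma\in\pi}g_t(\sigma),\qquad g_t(\sigma)=\sum_\theta c_t(\theta)\,\mathbf 1\{Z_t(\sigma,\theta)=\emptyset\}.\tag{1}$$
The automaton $\mathcal A'$ of Cortes et al. represents each path by its sequence of segments, so any sum of this form is additive on $\mathcal A'$.

Let $M$ be the number of segments and $K\ge1$ the largest number of segments on a path. The learner knows bounds $B\ge g_t(\sigma)$ and $L\ge\sum_\theta c_t(\theta)$. Any bound on the target length can serve as $L$. Gains are at most
$$W=KL,$$
and $n$-gram gains attain this value on constant sequences. We write
$$R_T(\pi)=\sum_{t=1}^T\big(U_t(\pi)-U_t(\pi_t)\big),\qquad \bar R_T=\max_\pi\mathbb E\,R_T(\pi).$$

## 3. Estimating Count-Based Gains

By (1), the learner needs to estimate whether a set of mismatches is empty after seeing only part of that set.

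An *$(\varepsilon,V)$-probe* is a random accepting path $a$, drawn jointly with random numbers $\psi(\sigma,Z)$. Here $\sigma$ ranges over the sets of at most $n$ transitions lying on a common path, and $Z\subseteq\sigma$. We require that $\psi(\sigma,Z)$ depend on $Z$ only through $Z\cap a$, and that
$$|\psi(\sigma,Z)|\le V,\qquad \big|\mathbb E\,\psi(\sigma,Z)-\mathbf 1\{Z=\emptyset\}\big|\le\varepsilon.$$

For example, take an ensemble of two experts, a uniformly random path $a$, and $\psi=(-1)^{|Z\cap a|}$. This estimator, due to Dvir et al. (2012), is unbiased and has magnitude $1$. Importance weighting on $\mathcal A'$ has magnitude $2^n$.

**Proposition 1.** *Let $\varepsilon\in(0,1]$. An $(\varepsilon,V)$-probe exists with:*

*(a) $V=\varepsilon^{2-r}$, for the ensemble automaton;*

*(b) $V=(h/\varepsilon)^{(4r+1)^h}$, where $h=4r^2$, for every automaton covered by $r$ paths;*

*(c) $V=(2|E|)^{O(\sqrt{n\ln(1/\varepsilon)})}$, for every automaton, provided $\varepsilon\le1/2$.*

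In (a) and (b), $V$ depends neither on $n$ nor on the number of states. Once some small linear programs have been solved in advance, each probe can be drawn and evaluated with polynomially many operations.

## 4. Algorithms

### 4.1 Semi-Bandit: Probing Hedge Algorithm

The algorithm combines a probe with the usual forced-exploration form of Hedge (see Cesa-Bianchi et al., 2006). Given an $(\varepsilon,V)$-probe with $V\ge1$, set $\eta=\varepsilon^2/V^2$. At round $t$:

1. Let $p_t(\pi)\propto\exp\big(\eta\sum_{s<t}\hat u_s(\pi)\big)$.
2. With probability $1-\varepsilon$, play $\pi_t\sim p_t$ and set $\hat u_t=0$.
3. Otherwise, draw a fresh probe $(a,\psi)$, play $a$, and set
$$\hat u_t(\pi)=\frac1{\varepsilon W}\sum_{\sigma\in\pi}\sum_\theta c_t(\theta)\,\psi\big(\sigma,Z_t(\sigma,\theta)\big).$$

The estimate uses only observed symbols and is additive on $\mathcal A'$. As in Cortes et al., we identify paths with the same segments and sample from $p_t$ by weight pushing. A round therefore takes a number of operations polynomial in the sizes of $\mathcal A$, $\mathcal A'$ and $y_t$.

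**Theorem 2.** *Let $\delta\in(0,1)$ and $\Lambda=\ln(3N/\delta)$. With a suitable choice of probe, Probing Hedge has the following guarantees with probability at least $1-\delta$.*

*(a) On an ensemble of $r$ experts,*
$$\max_\pi R_T(\pi)\le 8\,W\,\Lambda^{\frac1{2r-1}}\,T^{1-\frac1{2r-1}}.$$

*(b) On any automaton covered by $r$ paths,*
$$\max_\pi R_T(\pi)\le 16\,W\,\Lambda^{1/\kappa_r}\,T^{1-1/\kappa_r},$$
*where $\kappa_r=r^{O(r^2)}$ depends only on $r$.*

*(c) On any automaton and for any $\varepsilon\in(0,1/2]$, we have $\max_\pi R_T(\pi)\le8\varepsilon WT$ whenever*
$$T\ge\Lambda\,\varepsilon^{-3}(2|E|)^{c\sqrt{n\ln(1/\varepsilon)}},$$
*where $c$ is an absolute constant.*

*The same bounds hold for $\bar R_T$ with $\Lambda=\ln(3N)$.*

Since $\ln N\le|E|$, the bounds in (a) and (b) are polynomial in the size of the original automaton and the target length.

### 4.2 Semi-Bandit: Parity Decomposition Algorithm

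For exponentially long horizons, a $\sqrt T$ rate is preferable. Audibert et al. (2014) give $O(B\sqrt{KMT})$ on $\mathcal A'$. We now reduce the factor $\sqrt M$ while keeping this rate.

For non-empty $S\subseteq[n]$, the *$S$-fragment* of a segment $(e_1,\dots,e_n)$ is the pair $F=(S,(e_i)_{i\in S})$. Let $M_S\le M$ be the number of distinct $S$-fragments. Give $F$ the loss
$$z_t(F)=2^{1-n}\sum_\theta c_t(\theta)\,\mathbf 1\big\{\,|\{i\in S:\mathrm{out}_t(e_i)\ne\theta_i\}|\text{ is odd}\,\big\}.$$
A non-empty subset of $[n]$ has odd intersection with exactly $2^{n-1}$ sets $S$. Hence
$$g_t(\sigma)=\sum_\theta c_t(\theta)-\sum_{F\text{ fragment of }\sigma}z_t(F).\tag{2}$$

The loss of a fragment is observed whenever any segment containing it is played. The algorithm treats fragments as coordinates and applies a weighted form of the square-root regularizer of Audibert et al. Appendix A.4 gives the details. Each round solves a convex program of size polynomial in $|\mathcal A'|$ and $2^n$.

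**Theorem 3.** *On every automaton, the Parity Decomposition algorithm satisfies*
$$\bar R_T\le12\,L\sqrt{KT}\;\,2^{-n}\sum_{\emptyset\ne S\subseteq[n]}\sqrt{M_S}.$$
*On an ensemble of $r$ experts, it satisfies*
$$\bar R_T\le6\,KL\Big(\frac{1+\sqrt r}2\Big)^n\sqrt T.$$

## 5. Lower Bounds

**Theorem 4.** *Consider $n$-gram gains on an ensemble of $r$ experts. In each case below, for every learner there is an adversary, i.i.d. across rounds, that forces the stated regret.*

*(a) Semi-bandit setting, with integers $B,L\ge1$, $\ell\ge n$ and $T\ge r^n$:*
$$\bar R_T\ge\frac{K}{16\,n(n+1)}\min\{B,\,L2^{-n}\}\sqrt{r^nT}.$$

*(b) Semi-bandit setting, with integers $b\ge2$ and $k\ge1$, $\ell=|y_t|=n=bk$ and $T=b^{3k}$:*
$$\bar R_T\ge\frac1{48\,n}\,T^{\frac23-\frac1{3\log_2b}}.$$

*(c) Full bandit setting, with $\ell=|y_t|=n$ and $T\le r^n/2$: $\ \bar R_T\ge T/2$.*

If $r\ge n^2$, then $(1+\sqrt r)^n\le e\,r^{n/2}$. In that regime, for $T\ge r^n$, part (a) matches the better of Theorem 3 and the bound of Audibert et al. up to a factor $O(n^2)$. Part (a) also shows that an exponential improvement is impossible without some bound on the target length.

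**Corollary 5.** *Fix $r$ and let $\ell=|y_t|=n$. Let $\alpha_r$ be the infimum of the exponents $\alpha$ for which a semi-bandit guarantee $\bar R_T\le e^{o(n)}T^\alpha$ is achievable for all $n$ and $T$. Then*
$$\max\Big\{\frac23,\ 1-\frac1{\log_2r}\Big\}\le\alpha_r\le1-\frac1{2r-1}.$$
*In particular, $\alpha_2=2/3$. In the full bandit setting, the corresponding exponent is $1$.*

## 6. Extension to Gappy Count-Based Gains

Now let the patterns have any lengths up to $n$, and let an occurrence with total gap $k$ be discounted by $\gamma^k$. Equation (1) becomes
$$U_t(\pi)=\sum_{\sigma\in\pi}\gamma^{k(\sigma)}\sum_{\theta:|\theta|=|\sigma|}c_t(\theta)\,\mathbf 1\{Z_t(\sigma,\theta)=\emptyset\}.$$
Here $\sigma$ ranges over subsequences of $\pi$, each tagged with its total gap $k(\sigma)$, and $c_t$ is the discounted count. Taking $\gamma=0$ gives ordinary patterns of mixed lengths. We insert the same discounts in $\hat u_t$, which is then additive on the gappy automaton of Cortes et al.

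**Theorem 6.** *Theorem 2 holds for gappy count-based gains, with $W$ any known upper bound, over all $t$ and $\pi$, on*
$$\sum_{\sigma\in\pi}\gamma^{k(\sigma)}\sum_{\theta:|\theta|=|\sigma|}c_t(\theta).$$

For gappy $n$-gram gains and targets of bounded length, $W$ can again be taken to be the largest possible gain of one round.

## 7. Conclusion and Open Problems

With semi-bandit feedback, the size of the context-dependent automaton overstates the statistical difficulty of count-based gains. For automata covered by a bounded number of paths, polynomially many rounds suffice.

We leave two questions open. First, our bounds on $\alpha_r$ do not match for $r\ge3$, and the exponent $\kappa_r$ for general automata is probably far from optimal. Second, our algorithms still compute on $\mathcal A'$, so the improvement concerns regret and not running time. It would be useful to know under which assumptions $\mathcal A'$ can be avoided altogether.

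## References

- J.-Y. Audibert, S. Bubeck and G. Lugosi. Regret in online combinatorial optimization. *Math. Oper. Res.*, 2014.
- P. Borwein, T. Erdélyi and G. Kós. Littlewood-type problems on $[0,1]$. *Proc. London Math. Soc.*, 1999.
- H. Buhrman, R. Cleve, R. de Wolf and C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.
- N. Cesa-Bianchi, G. Lugosi and G. Stoltz. Regret minimization under partial monitoring. *Math. Oper. Res.*, 2006.
- X. Chen, Y. Han and Y. Wang. Adversarial combinatorial bandits with general non-linear reward functions. *ICML*, 2021.
- C. Cortes, V. Kuznetsov, M. Mohri, H. Rahmanian and M. Warmuth. Online non-additive path learning under full and partial information. *ALT*, 2019. arXiv:1804.06518.
- Z. Dvir, A. Rao, A. Wigderson and A. Yehudayoff. Restriction access. *ITCS*, 2012.
- J. Kahn, N. Linial and A. Samorodnitsky. Inclusion-exclusion: exact and approximate. *Combinatorica*, 1996.
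- A. Krebs, N. Limaye, M. Mahajan and K. Sreenivasaiah. Small depth proof systems. arXiv:1307.4897, 2013.
- B. Kveton, Z. Wen, A. Ashkan and C. Szepesvári. Combinatorial cascading bandits. *NIPS*, 2015.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- A. Maiti, Z. Fan, K. Jamieson, L. Ratliff and G. Farina. Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries. arXiv:2504.00461, 2025.
- A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.
- Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. *COLT*, 2017. arXiv:1702.05574.
- I. Simon. Factorization forests of finite height. *Theoret. Comput. Sci.*, 1990.

## Appendix A. Proofs

### A.1 Proof of Proposition 1(a) and (c)

**(a)** Polyanskiy et al. (2017, equations (16)–(20) and Proposition 9 of the arXiv version) prove that, for $r\ge2$ and $\lambda\in(0,1]$,
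$$\min_{\varphi\in\mathbb R^{\{0,\dots,n\}}}\Big\{\max_{0\le d\le n}\big|\mathbb E\,\varphi(\mathrm{Bin}(d,1/r))-\mathbf 1\{d=0\}\big|+\lambda\|\varphi\|_\infty\Big\}\le\lambda^{1/(r-1)}.$$
With $\lambda=\varepsilon^{r-1}$, a minimizer has bias at most $\varepsilon$ and satisfies $\|\varphi\|_\infty\le\varepsilon^{2-r}$.

Draw $a$ uniformly and set $\psi(\sigma,Z)=\varphi(|Z\cap a|)$. The transitions of $Z$ occupy distinct positions, so $|Z\cap a|\sim\mathrm{Bin}(|Z|,1/r)$. This gives the probe.

**(c)** We use approximate inclusion–exclusion. There is a real polynomial $P$ of degree $D\le\min\{n,O(\sqrt{n\ln(1/\varepsilon)})\}$ such that $|P(d)-\mathbf 1\{d=0\}|\le\varepsilon$ for $d=0,\dots,n$ (Kahn et al., 1996; Buhrman et al., 1999). Write $P(d)=\sum_{j\le D}\beta_j\binom dj$. The coefficient $\beta_j$ is the $j$th finite difference of $P$ at $0$, so $|\beta_j|\le2^{j+1}$.

Draw $F$ uniformly from the $Q\le(|E|+1)^D$ subsets of $E$ of size at most $D$. Let $a$ be a path containing $F$ if one exists, and any path otherwise. Set
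$$\psi(\sigma,Z)=Q\,\beta_{|F|}\,\mathbf 1\{F\subseteq Z\cap a\}.$$
Every subset of $Z$ lies on a path, so $\mathbb E\,\psi(\sigma,Z)=P(|Z|)$. Moreover, $|\psi|\le2(2|E|+2)^D$. ∎

### A.2 Proof of Proposition 1(b)

Join all final states to a new sink and extend the $r$ covering paths to it. We call these paths *tracks*. Order the states topologically as $q_0,\dots,q_m$. For $j\in[m]$, a transition *spans cut $j$* if it goes from a state of index less than $j$ to one of index at least $j$. Each track has exactly one transition spanning each cut. We also add two dummy cuts, $0$ and $m+1$.

A sequence of tracks $\tau_0,\dots,\tau_{m+1}$ is *legal* if $\tau_0=\tau_{m+1}=1$ and it obeys the following switching rule: for each $0\le j\le m$, either $\tau_j=\tau_{j+1}$ or both tracks visit $q_j$.

A legal sequence defines an accepting path, which crosses each cut $j$ along track $\tau_j$. Conversely, every accepting path arises in this way: choose a track through each of its transitions, and assign that track to the cuts spanned by the transition.

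The next lemma generates legal sequences locally. It is in the spirit of local proof systems for regular languages (Krebs et al., 2013), and its recursion resembles the factorization forests of Simon (1990).

**Lemma 7.** *One can construct in polynomial time*

- *a polynomial-time map from guesses $J\in[r]^m$ to legal sequences $\tau$,*
- *a coloring of some of the cuts with $h=4r^2$ colors, and*
- *for each $j\in[m]$, a set $C(j)$ of colored cuts with pairwise distinct colors,*

*such that, for every legal $x$, if $J$ agrees with $x$ on $C(j)$, then $\tau_j=x_j$.*

**Proof.** For $i\le j$, let $\rho(i,j)$ be the set of pairs of tracks that can occur at cuts $i$ and $j$ in a sequence obeying the switching rule between these cuts. Call such pairs *compatible*. Each one-step relation $\rho(k,k+1)$ is reflexive and symmetric, and $\rho(i,j)$ is the composition of these relations. In particular, enlarging an interval can only enlarge its relation.

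We prove the following statement by induction on $|\rho|$, where $\rho=\rho(i,j)$. Given compatible values $\tau_i,\tau_j$, the interior of $[i,j]$ can be filled in using the first $4(|\rho|-r)$ colors and sets $C(k)$ of interior cuts, so that the conclusion holds for every legal $x$ with $x_i=\tau_i$ and $x_j=\tau_j$. The colors and sets depend only on the interval. The lemma is the case $[0,m+1]$.

If $|\rho|=r$, then $\rho$ is the identity. Copy $\tau_i$ throughout and take all sets empty.

Otherwise, put $i_0=i$. As long as possible, let $i_l$ be the least index in $(i_{l-1},j]$ with $\rho(i_{l-1},i_l)=\rho$. This yields $i_1<\dots<i_p$ with $p\ge1$. Put $C(i)=C(j)=\emptyset$ for the present interval, and use the four highest available colors in three stages.

*Stage 1: the cuts $i_1,\dots,i_{p-1}$.* If $p\ge2$, then $\rho\circ\rho=\rho(i_0,i_2)\subseteq\rho$, so $\rho$ is transitive. It is therefore the transitive closure of the union of the one-step relations in $[i,j]$, and hence an equivalence relation.

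Set $\tau_{i_l}=J_{i_l}$ if this guess is in the class of $\tau_i$, and $\tau_{i_l}=\tau_i$ otherwise. Consecutive assigned values are compatible, because $\rho(i_{l-1},i_l)=\rho(i_{p-1},j)=\rho$. Every $x_{i_l}$ lies in the class of $\tau_i$, so a correct guess is always accepted. Take $C(i_l)=\{i_l\}$, and color these cuts alternately with two colors.

*Stage 2: the cut $i_p$, if $i_p<j$.* Accept its guess if it is compatible with both $\tau_{i_{p-1}}$ and $\tau_j$. Otherwise choose any value compatible with both. Give this cut the third color and set $C(i_p)=\{i_p\}\cup C(i_{p-1})$.

*Stage 3: each cut $i_l-1$ with $l\le p$ and $i_l-1>i_{l-1}$.* Apply the same rule with respect to $\tau_{i_{l-1}}$ and $\tau_{i_l}$. Give this cut the fourth color and set
$$C(i_l-1)=\{i_l-1\}\cup C(i_{l-1})\cup C(i_l).$$

In Stages 2 and 3, agreement of $J$ with $x$ on the stated set makes both neighboring values agree with $x$. The guess is then compatible and is accepted. Each of these sets has distinct colors.

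The remaining cuts are interior to one of the intervals $[i_{l-1},i_l-1]$ or to $[i_p,j]$. By the choice of the $i_l$, these intervals have relations strictly smaller than $\rho$. Fill them in by induction, which uses only lower colors. To each resulting set, add the sets of the two endpoints of its interval. The added cuts form $C(i_l-1)$ or $C(i_p)$, so the colors remain distinct, and agreement on the added cuts makes both endpoints correct. ∎

The second lemma follows the duality approach of Moitra and Saks (2013), with an inequality of the type studied by Borwein et al. (1999).

**Lemma 8.** *Let $\Gamma=\{j/(2n^2r):0\le j\le2n^2\}$ and $\varepsilon\in(0,1/2]$. There is $\nu\in\mathbb R^\Gamma$ with $\|\nu\|_1\le\varepsilon^{-4r}$ such that*
$$\Big|\sum_{s\in\Gamma}\nu(s)(1-s)^d-\mathbf 1\{d=0\}\Big|\le\varepsilon\qquad(d=0,\dots,n).$$

**Proof.** Let $\lambda=\varepsilon^{4r}/2$. Choose $\nu$ to minimize the largest error plus $\lambda\|\nu\|_1$. By linear programming duality, the optimal value is the maximum of $f(0)$ over real polynomials $f(z)=\sum_{d\le n}f_dz^d$ with $\sum_d|f_d|\le1$ and $|f(1-s)|\le\lambda$ for all $s\in\Gamma$.

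Take such an $f$. It is bounded by $1$ on the unit disk. Let $\mu$ be the maximum of $|f|$ on $I=[1-1/r,1]$. Markov's inequality for polynomials gives $|f'|\le2n^2r\mu$ on $I$. Every point of $I$ is within $1/(4n^2r)$ of $1-\Gamma$. Thus $\mu\le\lambda+\mu/2$, that is, $\mu\le2\lambda$.

Put $u=1/(2r-1)$. The map
$$z\mapsto\sqrt{\Big(\frac{1-z}{1+z}\Big)^2-u^2}$$
sends the disk slit along $I$ conformally onto the right half-plane. It sends the two sides of the slit to the imaginary segment from $-iu$ to $iu$, and it sends $0$ to $\sqrt{1-u^2}$. The harmonic measure of the slit seen from $0$ is therefore $\frac2\pi\arcsin u\ge\frac1{4r}$.

The two-constants theorem gives $|f(0)|\le(2\lambda)^{1/(4r)}=\varepsilon$. Hence the error is at most $\varepsilon$, and $\|\nu\|_1\le\varepsilon/\lambda\le\varepsilon^{-4r}$. ∎

**Construction of the probe.** Set $V_0=1$ and, for $k\in[h]$,
$$\varepsilon_k=\frac{\varepsilon}{hV_{k-1}},\qquad V_k=V_{k-1}\,\varepsilon_k^{-4r}.$$
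Let $\nu_k$ be given by Lemma 8 with accuracy $\varepsilon_k$. Then $\prod_{i\le k}\|\nu_i\|_1\le V_k$. Since $hV_k/\varepsilon=(hV_{k-1}/\varepsilon)^{4r+1}$, we have $V_h\le V$.

Draw independently:

- a uniform $J\in[r]^m$;
- uniform numbers $\xi_1,\dots,\xi_m\in[0,1]$;
- for each color $k$, a point $s_k\in\Gamma$ with law $|\nu_k|/\|\nu_k\|_1$.

Let $a$ be the path that Lemma 7 produces from $J$.

For each $\sigma$, fix a legal sequence $x$ whose path contains $\sigma$. For each $e\in\sigma$, fix a cut $j(e)$ spanned by $e$. Call a cut $j$ of color $k$ *open* if $J_j=x_j$ and $\xi_j\le rs_k$. Call $e$ *certified* if all cuts of $C(j(e))$ are open. By Lemma 7, every certified transition lies on $a$. Therefore
$$\psi(\sigma,Z)=\mathbf 1\{\text{no }e\in Z\text{ is certified}\}\prod_{k=1}^h\|\nu_k\|_1\,\mathrm{sign}\,\nu_k(s_k)$$
depends on $Z$ only through $Z\cap a$, and $|\psi|\le V$.

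**Bias.** For $s\in[0,1]^h$, let $G(s)$ be the probability that no $e\in Z$ is certified when cuts are opened independently, those of color $k$ with probability $s_k$. Given the sampled $s$, the cuts in our construction have exactly this law. Define
$$G_k=\sum_{s_1,\dots,s_k\in\Gamma}\nu_1(s_1)\cdots\nu_k(s_k)\,G(s_1,\dots,s_k,1,\dots,1).$$
Then $G_0=\mathbf 1\{Z=\emptyset\}$ and $G_h=\mathbb E\,\psi(\sigma,Z)$.

To compare $G_k$ with $G_{k-1}$, fix $s_1,\dots,s_{k-1}$. Open all cuts of color above $k$, and condition on the status of the cuts of color below $k$. Let $Z'$ consist of those $e\in Z$ for which $C(j(e))$ has no closed cut of color below $k$. There are two cases.

- Some $e\in Z'$ has no cut of color $k$ in $C(j(e))$. Then $e$ is certified, and the conditional probability is $0$ for every $s_k$.
- Otherwise, the conditional probability is $(1-s_k)^d$, where $d\le n$ is the number of distinct cuts of color $k$ in $\bigcup_{e\in Z'}C(j(e))$. At $s_k=1$ it equals $\mathbf 1\{d=0\}$.

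In both cases, summing against $\nu_k$ reproduces the value at $s_k=1$ within $\varepsilon_k$. Hence $|G_k-G_{k-1}|\le V_{k-1}\varepsilon_k=\varepsilon/h$. Summing over $k$ bounds the bias by $\varepsilon$. ∎

### A.3 Proof of Theorems 2 and 6

We first show that, for any $(\varepsilon,V)$-probe with $\varepsilon\le1\le V$, with probability at least $1-\delta$,
$$\max_\pi R_T(\pi)\le8\varepsilon WT\qquad\text{whenever }T\ge\Lambda V^2/\varepsilon^3.\tag{3}$$

Let $u_t=U_t/W\in[0,1]$. Let $\mathbb E_t$ denote expectation given the past and the adversary's choice at round $t$. In both theorems, $u_t(\pi)$ is a non-negative combination of indicators $\mathbf 1\{Z=\emptyset\}$ with total weight at most $1$. Therefore
$$|\mathbb E_t\hat u_t(\pi)-u_t(\pi)|\le\varepsilon,\qquad\mathbb E_t\hat u_t(\pi)^2\le V^2/\varepsilon,\qquad|\eta\hat u_t(\pi)|\le\varepsilon/V\le1.$$
Using $e^v\le1+v+v^2$ for $|v|\le1$, together with $\eta V^2/\varepsilon=\varepsilon$, we obtain
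$$\mathbb E_t\,e^{\pm\eta\hat u_t(\pi)}\le1\pm\eta u_t(\pi)+2\eta\varepsilon.\tag{4}$$

Let $\Phi_t=\sum_\pi\exp\big(\eta\sum_{s\le t}\hat u_s(\pi)\big)$. By (4), the processes
$$\Phi_t\exp\Big(-\eta\sum_{s\le t}\big(\langle p_s,u_s\rangle+2\varepsilon\big)\Big)\quad\text{and}\quad\exp\Big(\eta\sum_{s\le t}\big(u_s(\pi)-\hat u_s(\pi)-2\varepsilon\big)\Big)$$
are non-negative supermartingales, with initial values at most $N$ and $1$. By Markov's inequality and a union bound, with probability at least $1-2\delta/3$, all of them are at most $e^\Lambda$ at time $T$. Since $\ln\Phi_T\ge\eta\sum_t\hat u_t(\pi)$, on this event every $\pi$ satisfies
$$\sum_tu_t(\pi)\le\sum_t\langle p_t,u_t\rangle+4\varepsilon T+2\Lambda/\eta.$$

Next, $\mathbb E_tu_t(\pi_t)\ge\langle p_t,u_t\rangle-\varepsilon$. By the Hoeffding–Azuma inequality, with probability at least $1-\delta/3$,
$$\sum_tu_t(\pi_t)\ge\sum_t\langle p_t,u_t\rangle-\varepsilon T-\sqrt{T\Lambda/2}.$$
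The condition on $T$ gives $\Lambda/\eta\le\varepsilon T$ and $\sqrt{T\Lambda}\le\varepsilon T$. This proves (3). Applying Jensen's inequality to the same supermartingales gives the bound on $\bar R_T$ with $\Lambda=\ln(3N)$.

Now insert the probes of Proposition 1.

- For (a), $V^2/\varepsilon^3=\varepsilon^{-(2r-1)}$. Take $\varepsilon=(\Lambda/T)^{1/(2r-1)}$.
- For (b), $V^2/\varepsilon^3\le(2/\varepsilon)^{\kappa_r}$ with $\kappa_r=3+2(4r+1)^h\log_2h$. Take $\varepsilon=2(\Lambda/T)^{1/\kappa_r}$.
- Part (c) follows directly from (3).

If a prescribed $\varepsilon$ exceeds $1$, the claim follows from $R_T(\pi)\le WT$. ∎

### A.4 Proof of Theorem 3

**Linear representation.** Let $v_\pi(F)\in\{0,1\}$ indicate whether some segment of $\pi$ has fragment $F$. At most one does, because a transition and its offset determine a segment within $\pi$.

Add $K$ padding coordinates $j\in[K]$, each with loss $z_t(j)=\sum_\theta c_t(\theta)$. Set $v_\pi(j)=1$ exactly when $\pi$ has fewer than $j$ segments. Discard coordinates that no path uses. By (2),
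$$\langle v_\pi,z_t\rangle=K\sum_\theta c_t(\theta)-U_t(\pi),$$
so these linear losses define the same regret. Coordinate $i$ has loss in $[0,\alpha_i]$, where $\alpha_i=2^{1-n}L$ for fragments and $\alpha_i=L$ for padding. Its loss is observed whenever $v_{\pi_t}(i)=1$.

**Algorithm.** Let $X$ be the convex hull of the vectors $v_\pi$. It is a linear image of the unit-flow polytope of $\mathcal A'$, with a segment counter added to the states. Put
$$\Psi(w)=\sum_i\alpha_i\sqrt{w_i},\qquad H=\max_X\Psi,\qquad\eta=\sqrt{2/T}.$$
At round $t$, compute
$$w_t=\arg\min_{w\in X}\Big\{\eta\sum_{s<t}\langle w,\hat z_s\rangle-2\Psi(w)\Big\}.$$
All coordinates of $w_t$ are positive, since the square root has infinite slope at $0$. Draw $\pi_t$ from a corresponding flow, so that $\mathbb E_tv_{\pi_t}=w_t$. Use the unbiased estimate $\hat z_t(i)=z_t(i)v_{\pi_t}(i)/w_{t,i}$.

**Analysis.** The Bregman divergence of $-2\Psi$ is
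$$\mathcal D(w',w)=\sum_i\alpha_i\frac{(\sqrt{w_i}-\sqrt{w'_i})^2}{\sqrt{w_i}}.$$
The standard follow-the-regularized-leader inequality (Lattimore and Szepesvári, 2020, Chapter 28) gives
$$\sum_t\langle w_t-v_\pi,\hat z_t\rangle\le\frac{2H}\eta+\sum_t\Big(\langle w_t-w_{t+1},\hat z_t\rangle-\frac{\mathcal D(w_{t+1},w_t)}\eta\Big).$$
Write $d=\sqrt{w_{t,i}}-\sqrt{w_{t+1,i}}$, so that $w_{t,i}-w_{t+1,i}\le2d\sqrt{w_{t,i}}$. Since $\hat z_t\ge0$, coordinate $i$ contributes to the $t$th summand at most
$$2d\sqrt{w_{t,i}}\,\hat z_t(i)-\frac{\alpha_id^2}{\eta\sqrt{w_{t,i}}}\le\frac{\eta\,w_{t,i}^{3/2}\,\hat z_t(i)^2}{\alpha_i}.$$
The conditional mean of the right side is at most $\eta\alpha_i\sqrt{w_{t,i}}$. Hence
$$\bar R_T\le2H/\eta+\eta TH=2\sqrt{2T}\,H.$$

For each $S$, the weights of the $S$-fragments sum to at most $K$. By Cauchy–Schwarz,
$$H\le2^{1-n}L\sum_{S\ne\emptyset}\sqrt{KM_S}+KL.$$
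Since $M_S\ge K$, the second term is at most the first. This proves the general bound. For ensembles there is no padding and $M_S=Kr^{|S|}$. Thus $H\le2KL((1+\sqrt r)/2)^n$, which proves the second bound. ∎

### A.5 Proof of Theorem 4 and Corollary 5

Parts (a) and (b) hide a signal that is invisible on every proper subset of a set of transitions. Chen et al. (2021) use this device for full bandit feedback. Part (b) also uses the costly-information argument familiar from partial monitoring (Cesa-Bianchi et al., 2006).

To *plant* a set of independent fair bits with bias $\beta\le1/4$, multiply the probability of each even-parity outcome on that set by $1+\beta$, and of each odd-parity outcome by $1-\beta$. An observation that omits a planted bit has an unchanged law. An observation that contains all of them has relative entropy $-\frac12\ln(1-\beta^2)\le\beta^2$ from the unplanted to the planted law.

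Let $\mathbb E_0$ and $\mathbb E_x$ refer to the unplanted and planted processes. Let $I$ count the rounds in which the learner plays all planted transitions. The chain rule and Pinsker's inequality give, for any function $Y\in[0,T]$ of the history,
$$\mathbb E_xY\le\mathbb E_0Y+\beta T\sqrt{\mathbb E_0I/2}.\tag{5}$$

**(a)** Split the positions into $\lfloor\ell/n\rfloor\ge K/n$ full blocks of length $n$, followed by a shorter remainder. Each transition at the $i$th position of a block or of the remainder outputs the symbol $(i,\text{its own fair bit})$.

Let $m=\min\{B2^{n-1},\lceil L/(n+1)\rceil\}$. Choose $m$ words $(1,v_1)\cdots(n,v_n)$ with $v$ of even parity, using each word at most $B$ times. The target joins these words with a separator symbol that no transition outputs. It has $(m-1)(n+1)+1\le L$ occurrences of $n$-grams. Only segments that coincide with a full block can gain, and each gains at most $B$.

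Put $Q=r^n$ and $\beta=\frac14\sqrt{Q/T}$. In each full block, choose one of its $Q$ segments uniformly and independently, and plant its bits in every round. That segment has mean gain $m2^{-n}(1+\beta)$. Every other segment of the block has mean gain $m2^{-n}$.

Fix a block and the choices in all other blocks. Let $Y_x$ count the plays of segment $x$ in this block. Apply (5) with $I=Y=Y_x$, where $\mathbb E_0$ leaves this block unplanted. Since $\sum_xY_x=T$, Jensen's inequality gives
$$\frac1Q\sum_x\mathbb E_xY_x\le\frac TQ+\beta T\sqrt{\frac T{2Q}}\le\frac{3T}4.$$
On average over the choices, each block thus contributes at least $m2^{-n}\sqrt{QT}/16$ to the regret against a path through all the planted segments. Finally, $m2^{-n}\ge\min\{B,L2^{-n}\}/(n+1)$. Sum over the blocks and fix a choice that attains the average.

**(b)** The target is $0^n$, so a path gains $1$ if all its outputs are $0$, and gains $0$ otherwise. Split the positions into $k$ blocks of length $b$. A path is *valid in a block* if it uses expert 1 exactly once there. It is *valid* if this holds in every block. There are $Q=b^k$ valid paths, and $T=Q^3$.

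Put $q=1/(3n)$ and $\beta=1/(4Q)$. Each round is of one of two types, and we may reveal the type to the learner.

- With probability $1-q$, a position is drawn uniformly. In its block, expert 1 outputs $0$ only at that position, and the other experts output $1$ only at that position. All outputs outside the block are $0$. The mean gain of a path is its number of valid blocks divided by $n$.
- With probability $q$, expert 1 outputs fair bits and the other experts output $0$.

Call this adversary $P_0$. For a valid path $x$, the adversary $P_x$ also plants the $k$ transitions of expert 1 on $x$, in rounds of the second type.

Under each of these adversaries, an invalid path has mean gain at least $(1-q)/n-q\ge q$ below that of any valid path. Under $P_x$, every valid path other than $x$ has mean gain exactly $q\beta2^{-k}$ below that of $x$.

Let $Y_{\rm inv}$ count the invalid plays and $Y_x$ the plays of $x$. If $\mathbb E_0Y_{\rm inv}\ge Q^2$, then the regret under $P_0$ is at least $qQ^2=T^{2/3}/(3n)$, which suffices.

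Otherwise, choose a valid $x$ with $\mathbb E_0Y_x\le T/Q=Q^2$. No other valid path contains all the planted transitions, so $I\le Y_x+Y_{\rm inv}$ and $\mathbb E_0I\le2Q^2$. By (5),
$$\mathbb E_xY_x\le T/Q+T/4\le3T/4.$$
The regret under $P_x$ is therefore at least
$$q\beta2^{-k}\,\frac T4=\frac{2^{-k}\,T^{2/3}}{48\,n}.$$
The claim follows because $2^{-k}=T^{-1/(3\log_2b)}$.

**(c)** Choose a path $x$ uniformly. Its transitions always output $0$, all other transitions output $1$, and the target is $0^n$. Run the learner on all-zero feedback. With probability at least $1-T/r^n\ge1/2$, this run never plays $x$. In that case it coincides with the true run, and $R_T(x)=T$. Fixing a suitable $x$ proves the claim. ∎

**Proof of Corollary 5.** Here $W=1$ and $\ln N=n\ln r$, so Theorem 2(a) gives the upper bound on $\alpha_r$.

For the lower bounds we use horizons with $\ln T=\Theta(n)$, along which $e^{o(n)}=T^{o(1)}$. Theorem 4(a) with $B=L=1$ and $T=r^n$ gives $\alpha_r\ge1-1/\log_2r$. Theorem 4(b) with $b$ fixed and $k\to\infty$ gives $\alpha_r\ge2/3-1/(3\log_2b)$, and $b$ is arbitrary.

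In the full bandit setting, Theorem 4(c) with $T=\lfloor r^n/2\rfloor$ excludes every exponent below $1$, and $\bar R_T\le T$ always holds. ∎
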